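# Cumulant Generating Function of Codeword Lengths in Lossy Compression of Mixed Memoryless Sources: No Algorithm Computes the Constant Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length lossy compression under the criteria of the excess distortion probability and the cumulant generating function of codeword lengths. We treat a class of finite mixtures of memoryless sources, with a single-letter zero-one distortion measure and distortion level zero. In this class, the fundamental limit per block is an explicit affine function of the blocklength plus a bounded term. The sphere-covering bound and the greedy code of Saito and Matsushima asymptotically confine that term to an explicit interval. We prove that no algorithm, whatever its running time, approximates the asymptotic value of the term with a smaller worst-case error than the midpoint of the interval. For mixed memoryless sources at distortion level zero, it is also undecidable whether the greedy code is asymptotically almost optimal or loses almost the whole length of the interval. The first result extends to irreducible, possibly periodic, Markov sources.

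## I. Introduction

A recurring task in Shannon theory is to turn a non-asymptotic coding bound into an expansion that can be evaluated from the description of the source. We examine this task for the *normalized cumulant generating function of codeword lengths*, a criterion due to Campbell [1].

Bounds for this criterion are known in several settings: see [1] and [2] for lossless coding, [3] for coding with errors, and [4] for lossy coding with no excess distortion.

Our starting point is the work of Saito and Matsushima [5], who allowed a positive excess distortion probability. For a general finite-alphabet source, they located the fundamental limit within $O(\log n)$ bits per block by a Rényi entropy-based quantity. They also proposed an explicit greedy code. For memoryless sources they obtained a single-letter expansion of the mean length with remainder $O(\log n)$, in agreement with [6].

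More recently, Tan [7] and Fan [8] reached a remainder $O(1)$ for finite memoryless sources at interior distortion levels. They treat fixed-length codes and prefix codes with no excess distortion, respectively. It is natural to ask whether such expansions can be continued to the constant term, and for which sources.

We show that this is impossible already for finite mixtures of memoryless sources with a single-letter distortion measure. All our examples have distortion level zero. The contributions are as follows.

1. We construct sources for which a perfect code exists from some blocklength onward, whereas at every smaller blocklength no code is appreciably better than a random code. Whether the transition ever occurs is undecidable.
2. For a class of *regular* instances, we find the exact threshold for the accuracy with which an algorithm can approximate the constant term. The threshold is reached by combining the greedy code of [5] with the sphere-covering bound.
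3. We show that the asymptotic near-optimality of the greedy code is undecidable.

Section II gives the definitions, and Section III reviews earlier work. Section IV presents the construction, and Section V draws its asymptotic consequences. The proofs are in Section VI. Section VII treats extensions and limitations.

## II. Problem Formulation

The source alphabet $\mathcal X$ and the reproduction alphabet $\mathcal Y$ are finite, and $d_n(x^n,y^n)=\sum_{i}d(x_i,y_i)$. Elements of $\mathcal Y^n$ are called *words*. Logarithms have base 2. We write $a^+=\max\{a,0\}$ and $[k]=\{1,\dots,k\}$. Throughout, $t>0$ and $\epsilon\in[0,1)$ are fixed, and $\alpha=1/(1+t)$.

An encoder $f_n:\mathcal X^n\to\{0,1\}^\star$ may be stochastic and need not be prefix-free. A decoder $g_n:\{0,1\}^\star\to\mathcal Y^n$ is deterministic. The length of a string is $\ell(\cdot)$.

**Definition 1.** The fundamental limit $R^*(n,D,\epsilon,t)$ is the infimum of
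$$\frac1{nt}\log\mathbb E\big[2^{t\ell(f_n(X^n))}\big]$$
over the codes with $\mathbb P[d_n(X^n,g_n(f_n(X^n)))>nD]\le\epsilon$.

**Definition 2.** The *ball* of a word $y^n$ is $\{x^n:d_n(x^n,y^n)\le nD\}$, and the word *covers* the members of its ball. We denote by $U_n(m)$ the least probability left uncovered by at most $m$ words.

**Definition 3.** An *instance* consists of a finite mixture of stationary memoryless sources with rational parameters, a distortion measure with values in $\{0,1\}$, and the level $D=0$.

A *regular instance* comes with positive integers $k$ and $\rho$ such that, for every $n$ and $M_n=k2^{n\rho}$:

- (R1) every ball has probability at most $1/M_n$;
- (R2) some random word covers each $x^n$ in the support with probability at least $1/M_n$.

Conditions (R1) and (R2) say that balls around reproduction words and balls around source sequences point to the same code size $M_n$. A covering by exactly $M_n$ words is called *perfect*.

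## III. Previous Study

The Rényi entropy is $H_\alpha(Y)=\frac1{1-\alpha}\log\sum_yP_Y(y)^\alpha$. Saito and Matsushima introduced
$$G_\alpha^{D,\epsilon}(X^n)=\min_{P_{Y^n|X^n}:\ \mathbb P[d_n(X^n,Y^n)>nD]\le\epsilon}H_\alpha(Y^n).$$

**Theorem 1 ([5, Theorem 3]).** For every source,
$$G_\alpha^{D,\epsilon}(X^n)-\log\log\big(1+\min\{|\mathcal X|^n,|\mathcal Y|^n\}\big)\le nR^*(n,D,\epsilon,t)\le G_\alpha^{D,\epsilon}(X^n).$$

Their encoder can be used with any list of words. Let $u(m)$ be the probability left uncovered by the first $m$ words, and suppose that it is eventually at most $\epsilon$. The encoder finds the position of the first covering word. It resets this position to 1 on the event of probability $\epsilon$ where the position is largest, randomizing at the boundary. The resulting integer $I$ is sent with $\lfloor\log I\rfloor$ bits and satisfies
$$\mathbb P[I>m]=(u(m)-\epsilon)^+\qquad(m\ge1).\tag{1}$$

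In the *greedy code*, each word of the list covers as much new probability as possible. We write $\hat U_n(m)$ for its $u(m)$, $\hat f_n$ for its encoder, and $\hat Y^n$ for its output. All our statements hold for every way of breaking ties.

**Remark 1.** Lemma 4 of [5] asserts that the greedy output distribution majorizes every feasible one, so that it attains $G_\alpha^{D,\epsilon}$. This is false in general. Take $\epsilon=0$, $P_X=(0.2,0.3,0.3,0.2)$, and balls $\{1,2\},\{2,3\},\{3,4\}$. The greedy distribution $(0.6,0.2,0.2)$ does not majorize $(0.5,0.5,0)$. Theorem 1 remains valid, since one can instead encode a minimizing $Y^n$ in order of decreasing probability.

**Remark 2.** The closest earlier lower bounds concern one-shot problems and polynomial-time algorithms. Unless P = NP, the greedy guarantees cannot be improved for maximum coverage [9], min-sum set cover [10], or minimum entropy set cover [11]. Our bound is unconditional and applies to all algorithms. It concerns the limit in $n$, since exhaustive search settles each fixed $n$. Undecidability is known for other coding problems, including network coding [12] and the capacity of channels with memory [13]. Here the rate is explicit, and only a bounded term is at issue.

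## IV. Non-Asymptotic Analysis

### A. Preliminary: Tilings and Low-Degree Polynomials

A *tile set* $\mathcal T$ is a finite nonempty set of quadruples of colors (left, right, bottom, top).

**Definition 4.** A *finite tiling* consists of a nonempty finite set $S$, commuting permutations $\sigma,\pi$ of $S$, and tiles $T_i\in\mathcal T$ for $i\in S$. The right color of $T_i$ must equal the left color of $T_{\sigma i}$, and the top color of $T_i$ must equal the bottom color of $T_{\pi i}$. Let $N(\mathcal T)$ be the least possible $|S|$, or $\infty$ if there is no finite tiling.

A finite tiling exists exactly when $\mathcal T$ tiles the plane doubly periodically.

**Theorem 2 (Gurevich and Koryakov [14]).** It is undecidable whether $N(\mathcal T)<\infty$.

We also use the line-point test of Arora and Sudan [15], in the following form.

**Theorem 3 ([16, Theorem 1.5]).** There is an absolute rational constant $\kappa>0$ with the following property. Let $\varphi$ be an $\mathbb F_q$-valued function on $\mathbb F_q^m$, and let $(8/q)^\kappa<\theta<1/2$. Assign to each line a univariate polynomial of degree at most 8. Suppose that, at a uniformly random incident point-line pair, this polynomial agrees with $\varphi$ with probability at least $2\theta$. Then $\varphi$ agrees with some polynomial of total degree at most 8 on at least a fraction $\theta$ of the points.

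Finally, we use the Schwartz–Zippel lemma: a nonzero polynomial of degree at most $e$ over $\mathbb F_q$ vanishes on at most a fraction $e/q$ of the points.

### B. Construction of the Source

Fix a tile set $\mathcal T$ and an integer $k\ge2$. Put $\theta=k^{-30}/64$, and let $q$ be a power of two with
$$(8/q)^\kappa<\theta,\qquad q>50k^2|\mathcal T|/\theta^2.\tag{2}$$
Write $\mathbb F=\mathbb F_q$, and identify the colors with distinct elements of $\mathbb F$.

- A vector $s=(s_0,\dots,s_8)\in\mathbb F^9$ is *legal* if $(s_4,s_5,s_6,s_7)\in\mathcal T$. The entries $s_0,\dots,s_3$ will name a site and its right, upper and upper-right neighbors. The entry $s_8$ will exclude the empty tiling.

- Let $\mathcal Z$ be the space of polynomials in $s$ of degree at most 7. Let $\mathcal W\subset\mathcal Z$ be spanned by $s_8$ and the polynomials
$$h(s_1,s_3,s_5)-h(s_0,s_2,s_4),\qquad h(s_2,s_3,s_7)-h(s_0,s_1,s_6),\tag{3}$$
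where $\deg h\le7$. For $w\in\mathcal W$, let $\beta(w)$ be the coefficient of $s_8$.

- Let $\mathcal P=\mathbb F\times\mathcal Z$. A pair $(p,p')\in\mathcal P^2$ represents the parametrized line $\tau\mapsto p+\tau p'$.

- A *cell* is an affine subspace of $\mathcal P^2$ of the form
$$V=\big\{\big((s_0,z),(u',\Lambda z+z^*)\big):z\in\mathcal Z,\ z(s)=v\big\}.\tag{4}$$
Here $s$ is legal, $u',v\in\mathbb F$, $z^*\in\mathcal Z$, and $\Lambda:\mathcal Z\to\mathcal Z$ is linear.

Every cell has density $2^{-\rho}$ in $\mathcal P^2$, where $2^\rho=q^3|\mathcal Z|$. For fixed $(s,u',\Lambda)$, the cells obtained by varying $(v,z^*)$ partition the lines whose two $\mathbb F$-coordinates are $s_0$ and $u'$.

**[Source]** A *label* $C=(\zeta,\tau_1,w_1,\dots,\tau_k,w_k)$ is drawn uniformly, once for the whole block. Here $\zeta$ is a map $\mathbb F\to[k]$, $\tau_j\in\mathbb F$, and $w_j\in\mathcal W$. Each source letter is $(C,p,p_1,\dots,p_k)$, where $p,p_1,\dots,p_k$ are fresh independent uniform elements of $\mathcal P$.

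**[Distortion measure]** A reproduction letter is $(j,\omega,V)$, where $j\in[k]$ is its *index*, $\omega$ is a univariate polynomial of degree at most 8, and $V$ is a cell. The distortion is 0 if
$$\big(p-\tau_jp_j-(0,w_j),\ p_j\big)\in V\quad\text{and}\quad\zeta\big(\omega(\tau_j)+\beta(w_j)\big)=j.\tag{5}$$
Otherwise it is 1.

We denote this instance by $\mathcal I(\mathcal T,k,q)$ and put $M_n=k2^{n\rho}$.

**Remark 3.** The map $\zeta$ is a partition system in the sense of Feige [9]. Linear encodings of answers and the shift by $w_j$, known as folding, come from probabilistically checkable proofs [17], [18]. The new issue is that one fixed single-letter distortion measure must check a tiling of unbounded size. The cells achieve this by constraining the gradient of a polynomial separately at each time instant. The time instants become the sites of the tiling.

### C. Non-Asymptotic Coding Theorem

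A word is *pure* if all its letters have the same $(j,\omega)$.

**Lemma 1.** The instance $\mathcal I(\mathcal T,k,q)$ is regular. The ball of a pure word has probability $1/M_n$, and every other ball has probability at most $2/(kM_n)$.

*Proof:* See Section VI-A.

The achievability part is as follows.

**Lemma 2.** If $n\ge N(\mathcal T)$, then $U_n(M_n)=0$.

*Proof:* See Section VI-B.

The converse part is as follows.

**Lemma 3.** Let $\delta\in(0,1)$ and $k\ge6/\delta^2$. If $n<N(\mathcal T)$, then $U_n(m)\ge e^{-m/M_n}-\delta$ for all $m\ge0$.

*Proof:* See Section VI-C.

Taking $k$ to be a power of two gives our non-asymptotic result.

**Theorem 4.** There is an algorithm that, given a tile set $\mathcal T$ and a rational $\delta\in(0,1)$, outputs a regular instance in which $k$ is a power of two and
$$\begin{aligned}&U_n(M_n)=0&&\text{if }n\ge N(\mathcal T),\\&U_n(m)\ge e^{-m/M_n}-\delta\ \text{ for all }m&&\text{if }n<N(\mathcal T).\end{aligned}$$

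## V. Asymptotic Analysis for a Mixed Memoryless Source

In this section $M_n$ is a power of two. The *constant terms* are
$$A_n=G_\alpha^{0,\epsilon}(X^n)-\log M_n,\qquad B_n=nR^*(n,0,\epsilon,t)-\log M_n.$$
Their counterparts for the greedy code are
$$\hat A_n=H_\alpha(\hat Y^n)-\log M_n,\qquad\hat B_n=\frac1t\log\mathbb E\big[2^{t\ell(\hat f_n(X^n))}\big]-\log M_n.$$

**Definition 5.** Let $\psi_-(\mu)=(1-\mu)^+$ and $\psi_+(\mu)=e^{-\mu}$. Define
$$a_-(\epsilon)=\frac{\log(1-\epsilon)}{1-\alpha},\qquad a_+(\epsilon)=\frac1{1-\alpha}\log\frac{1-\epsilon^\alpha}{\alpha},$$
$$b_\pm(\epsilon)=\frac1t\log\Big[(1-2^{-t})\sum_{j\in\mathbb Z}2^{jt}\big(\psi_\pm(2^j)-\epsilon\big)^+\Big].$$
Put $\Delta_G=a_+(\epsilon)-a_-(\epsilon)$ and $\Delta_R=b_+(\epsilon)-b_-(\epsilon)$.

These functions are continuous in $\epsilon$, and both gaps are positive. For $\epsilon=0$,
$$\Delta_G=\frac{1+t}{t}\log(1+t).$$
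For $\epsilon=0$ and $t=1$, the gaps are $\Delta_G=2$ bits and $\Delta_R\approx1.11$ bits.

**Lemma 4.** The following statements hold for either sign.

1. Suppose that $U_n(m)\ge\psi_\pm(m/M_n)-\delta$ for all $m$, where $0\le\delta<1-\epsilon$. Then $A_n\ge a_\pm(\epsilon+\delta)$ and $B_n\ge b_\pm(\epsilon+\delta)$. The same holds for $\hat U_n,\hat A_n,\hat B_n$.
2. Suppose that a list of words has $u(m)\le\psi_\pm(m/M_n)$ for all $m$. Then the two constant terms of its code are at most $a_\pm(\epsilon)+o(1)$ and $b_\pm(\epsilon)+o(1)$. The $o(1)$ depends only on $M_n,t,\epsilon$ and vanishes as $M_n\to\infty$.

*Proof:* See Section VI-D.

For a regular instance, (R1) gives the sphere-covering bound $U_n(m)\ge\psi_-(m/M_n)$. By (R2), each greedy step covers at least a fraction $1/M_n$ of the remaining probability, so $\hat U_n(m)\le\psi_+(m/M_n)$. Hence
$$\begin{aligned}a_-(\epsilon)&\le A_n\le\hat A_n\le a_+(\epsilon)+o(1),\\ b_-(\epsilon)&\le B_n\le\hat B_n\le b_+(\epsilon)+o(1).\end{aligned}\tag{6}$$
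Our main theorem says that no algorithm improves on (6) in the worst case.

**Theorem 5.** Fix $t>0$, $\epsilon\in[0,1)$ and $\eta\ge0$, and consider regular instances in which $k$ is a power of two.

1. If $\eta>\Delta_R/2$, one fixed rational number is within $\eta$ of every limit point of $(B_n)$, for every instance.
2. If $\eta<\Delta_R/2$, no algorithm outputs, for every instance, a rational number within $\eta$ of some limit point of $(B_n)$.

The same statements hold for $(A_n)$ with $\Delta_G$ in place of $\Delta_R$.

*Proof:* See Section VI-E.

The next theorem concerns the loss of the greedy code. The differences in it do not depend on the normalization $M_n$.

**Theorem 6.** Fix $t>0$, $\epsilon\in[0,1)$ and $\eta>0$. There is an algorithm that maps each tile set $\mathcal T$ to an instance such that, for all sufficiently large $n$,
$$\begin{aligned}&\hat A_n-A_n\le\eta,&&\hat B_n-B_n\le\eta&&\text{if }N(\mathcal T)=\infty,\\&\hat A_n-A_n\ge\Delta_G-\eta,&&\hat B_n-B_n\ge\Delta_R-\eta&&\text{if }N(\mathcal T)<\infty.\end{aligned}$$
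For $\eta<\min\{\Delta_G,\Delta_R\}/2$, it is therefore undecidable which behavior occurs.

*Proof:* See Section VI-F.

**Remark 4.** Theorem 5 excludes every formula for the constant term that covers all regular instances and can be evaluated numerically to a prescribed accuracy. Moreover, no computable function of the instance bounds the first blocklength at which a perfect covering appears. Such a bound would decide whether $N(\mathcal T)<\infty$.

## VI. Proof of Main Results

We write a source block as $(C,\mathbf p,\mathbf p_1,\dots,\mathbf p_k)$, where $\mathbf p=(u_i,z_i)_{i\le n}$ and each $\mathbf p_j$ lie in $\mathcal P^n$. For $w\in\mathcal W$, put $\bar w=((0,w),\dots,(0,w))$. Define the parametrized line
$$L_j=(\mathbf p-\tau_j\mathbf p_j-\bar w_j,\ \mathbf p_j).$$
For each $j$, the variables $L_j,\tau_j,w_j$ are independent and uniform, and
$$\mathbf p=L_j(\tau_j)+\bar w_j.\tag{7}$$

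A pure word is a triple $(j,\omega,\mathbf V)$, whose *box* $\mathbf V=V_1\times\dots\times V_n$ has density $2^{-n\rho}$. The word is *active* if $L_j\in\mathbf V$, and its *claim* is $\omega(\tau_j)+\beta(w_j)$. It covers the source block exactly when it is active and $\zeta$ maps its claim to $j$.

### A. Proof of Lemma 1

Fix a word. Given $C$, the first condition in (5) holds at all $n$ positions with probability $2^{-n\rho}$. For a pure word, the second condition has probability $1/k$.

Now suppose that two letters have $(j,\omega)\ne(j',\omega')$. If $j\ne j'$, both second conditions hold with probability at most $1/k^2$. If $j=j'$, the two claims coincide with probability at most $8/q$. Both conditions then hold with probability at most $1/k^2+8/(qk)\le2/k^2$. This proves the stated bounds and (R1).

For (R2), fix a partition of $\mathcal P^2$ into cells. Draw $j$, $\omega$, and $n$ cells of this partition independently and uniformly. The resulting pure word covers any given block in the support with probability
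$$2^{-n\rho}\cdot\frac1k\sum_j\frac{|\zeta^{-1}(j)|}{q}=\frac1{M_n}.\qquad\blacksquare$$

### B. Proof of Lemma 2

Take a finite tiling on a set $S\subseteq[n]$, and fix $i_0\in S$. For $u\in\mathbb F^n$ and $i\in S$, define
$$s^i(u)=\big(u_i,\ u_{\sigma i},\ u_{\pi i},\ u_{\sigma\pi i},\ T_i,\ 1\{i=i_0\}\big),\qquad F(\mathbf p)=\sum_{i\in S}z_i\big(s^i(u)\big).$$
The polynomial $F$ has degree at most 8. Each polynomial in (3) sums to zero over the points $s^i(u)$, as one sees by reindexing with $\sigma$ or $\pi$. The polynomial $s_8$ sums to 1. Therefore
$$F(\mathbf p+\bar w)=F(\mathbf p)+\beta(w)\qquad(w\in\mathcal W).\tag{8}$$

We next partition the lines into boxes, so that all lines of one box give the same restriction of $F$. Fix the $\mathbb F$-coordinates $u,u'\in\mathbb F^n$ of the base point and the direction. For $i\in S$, write $s^i(u+\tau u')=s+\tau s'$, and write
$$z(s+\tau s')=z(s)+\tau r_z(\tau).$$
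Here $r_z$ is linear in $z$ and has degree at most 6.

If $s'=0$, let $\Lambda=0$. Otherwise choose an affine function $\chi:\mathbb F^9\to\mathbb F$ with $\chi(s+\tau s')=\tau$, and let $\Lambda z=-r_z\circ\chi$. In both cases, on the cell (4) with parameters $(s,u_i',\Lambda,v,z^*)$,
$$\big(z+\tau(\Lambda z+z^*)\big)(s+\tau s')=v+\tau z^*(s+\tau s').$$
The right side does not depend on $z$. For $i\notin S$, use $\Lambda=0$ and any legal $s$ with $s_0=u_i$.

Now vary $(v,z^*)$ at every position, and then vary $(u,u')$. This partitions all lines into $2^{n\rho}$ boxes. For all lines $L$ of one box $\mathbf V$, the restriction $F(L(\tau))$ is the same polynomial $\omega_{\mathbf V}(\tau)$.

Take the $M_n$ words $(j,\omega_{\mathbf V},\mathbf V)$. For each $j$, exactly one word of index $j$ is active. By (7) and (8), its claim is $F(\mathbf p)$. The active word of index $\zeta(F(\mathbf p))$ thus covers the block. $\blacksquare$

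### C. Proof of Lemma 3

We first show that certain constraints on the gradient of a polynomial force a tiling. For $z\in\mathcal Z$, let $\partial_{i,z}F$ be the formal derivative of $F$ in the direction that adds $z$ to $z_i$. It is linear in $z$.

**Lemma 5.** Let $F$ be a polynomial of degree at most 8 on $\mathcal P^n$. Let $\Omega\subseteq\mathcal P^n$ have density greater than $\max\{49,|\mathcal T|\}/q$. Suppose that every $\mathbf p\in\Omega$ satisfies the following.

- (a) For all $w\in\mathcal W$, $\sum_i\partial_{i,w}F(\mathbf p)=\beta(w)$.
- (b) For each $i$, there is a legal $s$ with $s_0=u_i$ such that $\partial_{i,z}F(\mathbf p)=0$ whenever $z(s)=0$.

Then $N(\mathcal T)\le n$.

*Proof:* By the Schwartz–Zippel lemma, an equation of degree at most 49 that holds on $\Omega$ is a polynomial identity.

*Step 1: the form of the gradient.* Put $\lambda_i=\partial_{i,1}F$, where 1 is the constant polynomial. Applying (b) to $z-z(s)$ gives
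$$\partial_{i,z}F(\mathbf p)=\lambda_i(\mathbf p)\,z(s)\qquad(\mathbf p\in\Omega,\ z\in\mathcal Z).\tag{9}$$
With $z=s_0^7$ we obtain the identity $\partial_{i,z}F=\lambda_iu_i^7$. Its left side has degree at most 7, so $\lambda_i$ is constant.

Let $S=\{i:\lambda_i\ne0\}$. For $i\in S$ and $0\le l\le8$, define the polynomial $s^i_l=\lambda_i^{-1}\partial_{i,s_l}F$. By (9), the vector $s$ in (b) equals $s^i(\mathbf p)$. Hence
$$\partial_{i,z}F=\lambda_i\,z(s^i)$$
on $\Omega$. This equation has degree at most 49, so it is an identity. Taking $z=s_l^7$ shows that $s^i_l$ has degree at most 1. Also, $s^i_0=u_i$.

The affine map $(s^i_4,\dots,s^i_7)$ takes some value $T_i\in\mathcal T$ on a set of density greater than $1/q$. It is therefore constant. Finally, (a) and (9) give the identity
$$\sum_{i\in S}\lambda_i\,w(s^i)=\beta(w)\qquad(w\in\mathcal W).\tag{10}$$
The choice $w=s_8$ shows that $S$ is nonempty.

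*Step 2: the permutations.* By (3) and (10),
$$\sum_{i\in S}\lambda_i(s^i_1)^e=\sum_{i\in S}\lambda_iu_i^e\qquad(1\le e\le7).\tag{11}$$
For $i,a\in S$, let $E_{ia}$ be the coefficient of $u_a$ in $s^i_1$. Take $e=7$, replace each $u_a$ with $a\in S$ by $u_a+\xi_a+\xi'_a$, and compare the coefficients of $\xi_a(\xi'_b)^2$. The characteristic is 2 and $7!/(4!\,2!\,1!)=105$ is odd, so
$$\sum_{i\in S}E_{ia}\,\lambda_i(s^i_1)^4\,E_{ib}^2=\lambda_au_a^4\,1\{a=b\}.$$
Taking determinants shows that $\prod_{a\in S}u_a^4$ is a constant multiple of $\prod_{i\in S}(s^i_1)^4$. By unique factorization, $s^i_1=\gamma_iu_{\sigma i}$ for a permutation $\sigma$ of $S$ and nonzero constants $\gamma_i$.

The cases $e=1,2$ of (11) give $\lambda_i\gamma_i=\lambda_{\sigma i}=\lambda_i\gamma_i^2$. Thus $s^i_1=u_{\sigma i}$ and $\lambda_{\sigma i}=\lambda_i$. In the same way, $s^i_2=u_{\pi i}$ and $\lambda_{\pi i}=\lambda_i$ for a permutation $\pi$ of $S$.

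*Step 3: the matching rules.* Use $h(x_1,x_2,x_3)=x_1^2x_2$ in the first polynomial of (3). Then (10) becomes
$$\sum_{i\in S}\lambda_iu_{\sigma i}^2\big(s^i_3-s^{\sigma i}_2\big)=0.$$
Each bracket has degree at most 1, so different summands have no monomial in common. Hence $s^i_3=s^{\sigma i}_2=u_{\pi\sigma i}$. The choice $h=x_1^2x_3$ similarly gives $s^i_5=s^{\sigma i}_4$.

The second polynomial of (3) gives $s^i_3=s^{\pi i}_1=u_{\sigma\pi i}$ and $s^i_7=s^{\pi i}_6$. Thus $\sigma$ and $\pi$ commute, and the tiles $T_i$ match. $\blacksquare$

A *collision* is the event that two active pure words of different indices have the same claim. This event does not depend on $\zeta$.

**Lemma 6.** If $n<N(\mathcal T)$, every family of at most $k^22^{n\rho}$ pure words has collision probability at most $k^{-8}$.

*Proof:* Suppose that the probability is larger. The expected number of active words is at most $k^2$. Hence more than $J=2k^{10}$ words are active with probability at most $k^{-8}/2$.

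Order the family, and let $c_{j,r}$ be the claim of the $r$-th active word of index $j$. An equality involving an undefined claim is regarded as false. By the union bound, there are $j\ne j'$ and $r,r'\le J$ with
$$\mathbb P[c_{j,r}=c_{j',r'}]\ge\frac{k^{-8}}{2k^2J^2}=8\theta.\tag{12}$$

*Step 1: a global polynomial.* Put $P(a|\mathbf p)=\mathbb P[c_{j,r}=a\mid\mathbf p]$. Given $\mathbf p$, the two claims in (12) are independent, since they depend on $(\mathbf p_j,\tau_j,w_j)$ and $(\mathbf p_{j'},\tau_{j'},w_{j'})$ respectively. Therefore $\mathbb E[\max_aP(a|\mathbf p)]\ge8\theta$.

Let $\Gamma$ be the set of points at which this maximum is at least $4\theta$. Let $\varphi(\mathbf p)$ be a maximizing $a$ on $\Gamma$, and let $\varphi(\mathbf p)=u_1^9$ elsewhere. Then
$$\mathbb P[c_{j,r}=\varphi(\mathbf p)]\ge4\theta.$$

Given $(L_j,w_j)$, the claim $c_{j,r}$, if defined, is a polynomial of degree at most 8 in $\tau_j$. By (7), $\mathbf p$ is the corresponding point of the uniformly random line $\tau\mapsto L_j(\tau)+\bar w_j$. This line is degenerate with probability at most $1/q\le\theta$. So the best-fitting polynomials on lines agree with $\varphi$ with probability at least $2\theta$.

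Theorem 3 gives a polynomial $F$ of degree at most 8 that agrees with $\varphi$ on a set of density at least $\theta$. The equation $F=u_1^9$ holds on a set of density at most $9/q\le\theta/2$. Hence $F=\varphi$ on a subset of $\Gamma$ of density at least $\theta/2$, and
$$\mathbb P[c_{j,r}=F(\mathbf p)]\ge2\theta^2.\tag{13}$$

*Step 2: boxes on which the claim is exact.* Call a word $(j,\omega,\mathbf V)$ of the family *exact* if
$$F\big(L(\tau)+\bar w\big)=\omega(\tau)+\beta(w)\quad\text{for all }(L,\tau,w)\in\mathbf V\times\mathbb F\times\mathcal W.\tag{14}$$
This is an equation of degree at most 16 on an affine space. A word that is not exact is therefore active with claim $F(\mathbf p)$ with probability at most $2^{-n\rho}\cdot16/q$. Together, such words contribute at most $16k^2/q\le\theta^2$ to (13).

It follows that the union of the boxes of the exact words has density at least $\theta^2$. So does the set $\Omega$ of base points of the lines in this union.

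Set $\tau=0$ in (14). At each point of $\Omega$, the polynomial $F$ has slope $\beta(w)$ in the direction $\bar w$. Since $q>8$, this slope is the formal derivative, which proves (a).

By (4), the base points of a box form a product of sets $\{(s_0,z):z(s)=v\}$. For an exact word, $F$ is constant on this product, which proves (b). By (2), Lemma 5 applies and gives $N(\mathcal T)\le n$, a contradiction. $\blacksquare$

We now prove Lemma 3. Take $m$ words and put $\mu=m/M_n$. We may assume $\mu\le1/\delta\le k$, since otherwise $e^{-\mu}<\delta$. By Lemma 1, the impure words cover probability at most $2\mu/k$.

Let $Q$ be the number of active pure words, so that $\mathbb E[Q]\le\mu k$. Condition on everything except $\zeta$. In the absence of a collision, each claimed value is associated with just one index. All pure words then fail with probability at least $(1-1/k)^Q$. Moreover,
$$(1-1/k)^{\mu k}\ge e^{-\mu k/(k-1)}\ge e^{-\mu}-\frac{\mu e^{-\mu}}{k-1}\ge e^{-\mu}-\frac1k.\tag{15}$$
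By Jensen's inequality and Lemma 6, the uncovered probability is at least
$$e^{-\mu}-\frac1k-k^{-8}-\frac{2\mu}k\ge e^{-\mu}-\frac4{\delta k}\ge e^{-\mu}-\delta.\qquad\blacksquare$$

### D. Proof of Lemma 4

Write $M=M_n$ and $\phi=(\psi_\pm-\epsilon-\delta)^+$, with $\delta=0$ in part 2. We use the identities
$$p^\alpha=\alpha(1-\alpha)\int_0^\infty\min\{p,v\}\,v^{\alpha-2}\,dv,\tag{16}$$
$$\mathbb E[2^{t\ell}]=(1-2^{-t})\sum_{j\in\mathbb Z}2^{jt}\,\mathbb P[\ell\ge j].\tag{17}$$
Since $\phi$ is convex and decreases to zero,
$$\Phi(v):=\inf_{\mu\ge0}\{\mu v+\phi(\mu)\}=\int_0^\infty\min\{v,|\phi'(\mu)|\}\,d\mu.$$
Hence (16) gives
$$\alpha(1-\alpha)\int_0^\infty\Phi(Mv)v^{\alpha-2}dv=M^{1-\alpha}\int_0^\infty|\phi'|^\alpha d\mu=\big(M2^{a_\pm(\epsilon+\delta)}\big)^{1-\alpha}.\tag{18}$$

*Part 1.* A feasible output $Y$ lies outside any set of $m$ values with probability at least $(U_n(m)-\epsilon)^+\ge\phi(m/M)$. Applying this to $\{y:P_Y(y)>v\}$ gives
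$$\sum_y\min\{P_Y(y),v\}\ge\Phi(Mv).$$
The bound on $A_n$ follows from (16) and (18).

The same tail bound holds for the transmitted string. Fewer than $2^j$ strings have length below $j$, so $\mathbb P[\ell\ge j]\ge\phi(2^j/M)$. Substituting in (17) and shifting $j$ by $\log M$ gives the bound on $B_n$.

For the greedy code, the probabilities of $I$ are nonincreasing and $\hat Y^n$ is a one-to-one function of $I$. Thus (1) supplies the same tail bound, and the argument is unchanged.

*Part 2.* Apply (1) with $m=\lfloor\mu M\rfloor+1$ and optimize over $\mu$. This gives
$$\sum_{i\ge2}\min\{P_I(i),v\}\le\Phi(Mv).$$
So $\sum_iP_I(i)^\alpha$ exceeds (18) by at most 1. The output is a function of $I$, which proves the entropy bound.

For $j\ge1$, (1) gives $\mathbb P[\ell\ge j]\le\phi((2^j-1)/M)$. The terms with $j\le0$ contribute 1 to (17). Divide (17) by $M^t$ and shift $j$ by $\log M$. The remaining terms are dominated by the summable sequence $2^{jt}\phi(2^{j-1})$, and dominated convergence gives the second bound. $\blacksquare$

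### E. Proof of Theorem 5

Part 1 follows from (6), using a rational number close to the midpoint.

For part 2, fix a rational $\delta\in(0,1-\epsilon)$ and a rational $b$ with
$$b_-(\epsilon)+\eta<b<b_+(\epsilon+\delta)-\eta.$$
Apply Theorem 4 to a tile set $\mathcal T$.

If $N(\mathcal T)<\infty$, a perfect covering exists for all large $n$. By (R1), its balls are disjoint on the support and have probability $1/M_n$. Its list therefore has $u(m)=\psi_-(m/M_n)$, and $B_n\to b_-(\epsilon)$ by Lemma 4 and (6).

If $N(\mathcal T)=\infty$, Lemma 4 gives $B_n\ge b_+(\epsilon+\delta)$ for every $n$.

Comparing the output of the supposed algorithm with $b$ would decide whether $N(\mathcal T)<\infty$, contrary to Theorem 2. The proof for $A_n$ is identical. $\blacksquare$

### F. Proof of Theorem 6

We add slightly larger balls that attract the greedy code but admit no good covering. Take a rational $\delta\in(0,(1-\epsilon)/3)$ with
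$$a_+(\epsilon)-a_+(\epsilon+3\delta)<\eta,\qquad b_+(\epsilon)-b_+(\epsilon+3\delta)<\eta.$$
Let $k$ be a power of two with $k-1\ge6/\delta^2$, and let $q$ satisfy (2). Let $\mathcal T'$ consist of one tile whose left and right colors differ, so that $N(\mathcal T')=\infty$.

Take independent sources $X^n$ and $X'^n$ from $\mathcal I(\mathcal T,k,q)$ and $\mathcal I(\mathcal T',k-1,q)$. Their reproduction alphabets are $\mathcal Y$ and $\mathcal Y'$, and their sizes are $M_n$ and $M'_n=(1-1/k)M_n$.

The new source is the sequence of pairs $(X_i,X'_i)$, which is again mixed memoryless. Its reproduction alphabet is the disjoint union of $\mathcal Y$ and $\mathcal Y'$, and each letter is compared with its own component of the pair. By Lemma 1 and independence, a *hybrid* word, which uses both alphabets, covers probability at most $1/(kM'_n)$. Write $\mu=m/M_n$.

*The greedy code.* Condition (R2) for the first component gives $\hat U_n(m)\le e^{-\mu}$.

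Suppose that only words of $\mathcal Y'^n$ have been chosen so far, and that the uncovered probability is $u>1/k$. Some word of $\mathcal Y'^n$ gains at least $u/M'_n$. A word of $\mathcal Y^n$ gains at most $u/M_n$, by independence, and a hybrid word gains at most $1/(kM'_n)$. Both are strictly smaller.

The greedy code therefore stays in $\mathcal Y'^n$ until the uncovered probability is at most $1/k$. Lemma 3 for the second component and (15) give
$$\hat U_n(m)\ge e^{-m/M'_n}-\delta-1/k\ge e^{-\mu}-3\delta\qquad\text{for all }m.$$

*The optimal code.* If $N(\mathcal T)<\infty$, then for large $n$ the first component supplies a list with $u(m)=\psi_-(\mu)$.

If $N(\mathcal T)=\infty$, take $m$ words, of which $m_1$ lie in $\mathcal Y^n$ and $m_2$ lie in $\mathcal Y'^n$. For $\mu\le1/\delta$, Lemma 3, independence and (15) show that they leave uncovered at least
$$\big(e^{-m_1/M'_n}-\delta\big)^+\big(e^{-m_2/M'_n}-\delta\big)^+-\frac\mu{k-1}\ge e^{-\mu}-3\delta.$$
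For $\mu>1/\delta$, the bound $U_n(m)\ge e^{-\mu}-3\delta$ is trivial. Lemma 4 now gives both cases of the theorem. $\blacksquare$

## VII. Discussion

### A. Theorem for a Markov Source

The mixed sources above are not ergodic. This can be avoided by replacing the label with a periodic clock.

**Theorem 7.** Theorems 4 and 5 remain true if the sources in Definition 3 are replaced by stationary irreducible finite Markov chains with rational transition probabilities, periodic chains being allowed.

*Proof:* See Appendix A.

### B. Worst-Case Loss of the Greedy Code

For $\epsilon=0$, the entropy loss $\Delta_G$ approached in Theorem 6 is the largest possible for any source. This follows from the next lemma, which can replace the assertion discussed in Remark 1. It adapts the bound $\log e$ of [11] for Shannon entropy; see [19] for related Rényi bounds.

**Lemma 7.** For every finite-alphabet source and every $D$ and $\epsilon$ for which a code exists,
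$$H_\alpha(\hat Y^n)\le G_\alpha^{D,\epsilon}(X^n)+\frac{1+t}t\log(1+t).$$

*Proof:* See Appendix B.

### C. Prefix Codes and Fixed-Length Codes

Theorem 4 is a statement about coverings, so it applies to other criteria.

For prefix codes with $\epsilon=0$, a perfect covering costs $\log M_n$ bits. When $n<N(\mathcal T)$, the converse in [5, Theorem 6] and Lemma 4 give a cost of at least $\log M_n+a_+(\delta)$.

For fixed-length codes with $0<\epsilon<1-\delta$, the least number of words is $\lceil(1-\epsilon)M_n\rceil$ when $n\ge N(\mathcal T)$. Otherwise it is at least $M_n\ln\frac1{\epsilon+\delta}$.

Thus no algorithm computes the constant term of every regular instance under either criterion.

### D. Stationary Memoryless Sources

The transition in Theorem 4 cannot occur for a single memoryless source at $D=0$. Suppose that balls of maximum probability partition its support at blocklength $n$. Fixing the last $n-1$ source letters gives such a partition at blocklength 1, and products then give one at every blocklength.

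Our results therefore leave open whether the constant term is computable for a single memoryless source. They also do not address aperiodic Markov sources or the interior distortion levels of [7] and [8].

## Appendix A: Proof of Theorem 7

It suffices to prove Lemmas 1–3 for a Markov source. Let $k\ge6/\delta^2$, let $\mathcal C$ be the set of labels, and put $K=k^2|\mathcal C|$.

*The clock.* We need an integer $T$ and a map $\gamma:\mathbb Z_T\to\mathcal C$ with two properties, where $\Theta$ is uniform on $\mathbb Z_T$.

- The label $\gamma(\Theta)$ is uniform.
- For any set of at most $K$ distinct *offsets* $o\in\mathbb Z_T$, the joint law of the labels $\gamma(\Theta+o)$ is within total variation distance $k^{-2}$ of uniform.

To obtain them, let $T$ be a large multiple of $|\mathcal C|$ and draw the values of $\gamma$ independently and uniformly. For given offsets, the frequency of each pattern has the uniform mean. It changes by at most $K/T$ when one value of $\gamma$ changes.

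McDiarmid's inequality and a union bound over polynomially many choices show that, for some $\gamma$, all frequencies are within $o(1)$ of their means as $T\to\infty$. Changing $o(T)$ values makes $\gamma(\Theta)$ exactly uniform. A suitable pair $(T,\gamma)$ can therefore be found by search.

*The source.* The letter at time $i$ is $(\Theta+i,p,p_1,\dots,p_k)$, with fresh uniform $p,p_1,\dots,p_k$. This is a stationary irreducible Markov chain. A reproduction letter has an extra entry $e\in\mathbb Z_T$, and (5) is evaluated with the label $\gamma(\text{clock value}+e)$. The $i$-th letter of a word thus has offset $i+e_i$.

A word is now called pure if its offset, index and polynomial are all constant. A word with two different offsets covers probability at most $(k^{-2}+k^{-2})2^{-n\rho}=2/(kM_n)$. Words with one offset behave as before. Lemmas 1 and 2 follow, using offset 0 for (R2) and for the perfect covering.

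*The converse.* Let $n<N(\mathcal T)$, and take $m=\mu M_n$ words with $\mu\le1/\delta$. We compare with an experiment in which each offset has its own independent uniform label, while $\mathbf p,\mathbf p_1,\dots,\mathbf p_k$ are shared.

Given these vectors, let $\mathcal E_o$ be the set of labels under which some pure word of offset $o$ covers the block. Then $\mathbb E\sum_o|\mathcal E_o|\le\mu|\mathcal C|\le k|\mathcal C|$. So more than $K$ of these sets are nonempty with probability at most $1/k$. Consequently, the probability left uncovered by pure words differs between the two experiments by at most $1/k+k^{-2}$.

In the independent experiment, only collisions within one offset matter. Let $\nu_o$ be $2^{-n\rho}$ times the number of pure words of offset $o$. We claim that their collision probability is at most $k^{-3}\nu_o$. For $\nu_o\ge k^{-5}$, this follows from Lemma 6.

For $\nu_o<k^{-5}$, let $\mathcal L$ be the union of their boxes, of density $\nu\le\nu_o$. Put $h(\mathbf p)=\mathbb P[L_j\in\mathcal L\mid\mathbf p]-\nu$, which has mean zero and does not depend on $j$. The $q$ points of a uniform parametrized line are pairwise independent. By (7) and the Cauchy–Schwarz inequality,
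$$\mathbb E[h^2]=\mathbb E\Big[1\{L_j\in\mathcal L\}\,\frac1q\sum_\tau h\big(L_j(\tau)+\bar w_j\big)\Big]\le\sqrt{\nu\,\mathbb E[h^2]/q}.$$
Hence $\mathbb E[h^2]\le\nu/q$. The lines $L_j$ are independent given $\mathbf p$, so the collision probability is at most $\binom k2(\nu^2+\nu/q)\le k^{-3}\nu_o$. This proves the claim.

Since $\sum_o\nu_o\le k^2$, the total collision probability is at most $1/k$. The last step of Section VI-C now shows that the uncovered probability is at least
$$e^{-\mu}-\frac{3}{k}-\frac1{k^2}-\frac{2\mu}k\ge e^{-\mu}-\frac6{\delta k}\ge e^{-\mu}-\delta.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 7

Let $\hat p_1\ge\dots\ge\hat p_r>0$ be the greedy output probabilities, and let $Y$ be any feasible output. We claim that, for every $v>0$,
$$\sum_{i:\hat p_i\le v}\hat p_i\le\sum_y\min\{P_Y(y),v\}.\tag{19}$$
If the left side is nonzero, let $i$ be the first position with $\hat p_i\le v$. There are three cases.

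- If $i=r$, the left side is at most $\min\{1,v\}$, which is at most the right side.
- If $i=1<r$, then $\hat p_1$ equals $\epsilon$ plus the largest probability of a ball. So $P_Y(y)\le v$ for all $y$, and the right side is 1.
- If $1<i<r$, the left side is $\hat U_n(i-1)-\epsilon$. This is at most the probability that $X^n$ is covered by $Y$ but not by the first $i-1$ greedy words. By the greedy rule, each value $y$ contributes at most $\min\{P_Y(y),\hat p_i\}$ to that probability.

Multiply (19) by $(1-\alpha)v^{\alpha-2}$ and integrate. By (16),
$$\sum_i\hat p_i^\alpha\le\frac1\alpha\sum_yP_Y(y)^\alpha.$$
Taking logarithms and minimizing over $Y$ proves the lemma. $\blacksquare$
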